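\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{question}[theorem]{Question}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator*{\pr}{\mathbf{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tree}{\mathrm{tree}}
\newcommand{\Corr}{\mathrm{Corr}}
\newcommand{\He}{\mathrm{He}}
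\newcommand{\TT}{\mathfrak{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{Agnostically Learning Wide Deep Networks with Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diakonikolas, Kane, Kontonis, Tzamos, and Zarifis showed that queries speed up agnostic learning under the Gaussian distribution when the target depends on few directions. For neural networks of depth $\ell$ and width $S$ whose layers have bounded spectral norm, they obtained running time $\poly(d)\,2^{\poly(\ell S/\eps)}$. We show that low dimensionality is not needed. With queries, deep networks of large width can be learned to error $\mathrm{opt}+\eps$ in time that is a fixed polynomial in the dimension $d$. Let $\Lambda$ bound the product of the spectral norms. The weights are otherwise arbitrary.
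\begin{itemize}[leftmargin=*]
\item Networks of \emph{any width} with analytic activations, such as tanh, sigmoid, or softplus, are agnostically learnable in time $\poly(d)\,2^{\wt O(\ell^2\Lambda^2\log^2(1/\eps))}$. For residual networks of bounded total weight, the time is independent of the depth as well.
\item ReLU networks whose biases have been randomly perturbed by an arbitrarily small constant are agnostically learnable in time $\poly(d,S)\,2^{\poly(\ell\Lambda/\eps)}$. The same holds for all $1$-Lipschitz activations.
\end{itemize}
To our knowledge, in all previous bounds for networks of width $d$ the exponent of $d$ grows with $1/\eps$, even with two hidden layers and noiseless queries. For statistical query algorithms that learn agnostically from random examples, this growth is unavoidable already for one neuron.

We prove that every derivative of such a network is an average of tensors organized along a binary tree, whose nuclear norm across every edge is at most a multiple of $\sqrt d$. We learn these tensors by running influence PCA once at each node of the tree.
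\end{abstract}

\section{Introduction}

\paragraph{Agnostic Learning with Queries}
An agnostic learner~\cite{Hau92,KSS94} receives arbitrary labels and must predict almost as well as the best function in a given class. Under the Gaussian distribution on $\R^d$, the standard method is polynomial regression~\cite{KKMS08,KOS08}. It takes time $d^{O(m)}$, where $m$ is the degree needed to approximate the class to accuracy $\eps$. When only random examples are available, there is strong evidence that the exponent must grow with $1/\eps$, even for a single neuron~\cite{GGK20,DKPZ21,DKR23}.

Diakonikolas, Kane, Kontonis, Tzamos, and Zarifis~\cite{DKKTZ23} showed that a learner who can query the labels does much better on multi-index models (MIMs), which are functions of $k$ unknown linear forms. Their algorithm, influence PCA, estimates gradients of a smoothed version of the labels, keeps the directions in which these gradients are large, and runs regression on those directions. It takes time $\poly(d)\,O(k)^{\poly(1/\eps)}$.

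\paragraph{Neural Networks and Low Dimensionality}
One motivation for that work is the extraction of a neural network from black-box access, and deep networks are its leading real-valued application. A network of width $S$ is a MIM with $k=S$. This gives the bound $\poly(d)\,2^{\poly(\ell S/\eps)}$ stated in~\cite{DKKTZ23}, or $\poly(d)\,S^{\poly(1/\eps)}$ if the network is $O(1)$-Lipschitz.

These bounds improve on regression only for very narrow networks. When the width is comparable to the dimension, there may be no subspace to find. For instance, let $w_1,\dots,w_d$ be orthonormal. The $1$-Lipschitz network $f(x)=d^{-1/2}\sum_i\cos(w_i\cdot x)$ has constant variance, but its influence matrix $\E[\nabla f\,\nabla f^\top]$ is a multiple of the identity. A second layer can compute $d$ such features and apply nonlinearities to them, and later layers can repeat the process.

\paragraph{This Work: Learning without Dimension Reduction}
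We keep the other assumption that~\cite{DKKTZ23} make on the weights, a bound on their spectral norms. This is also a standard constraint in training and in generalization theory~\cite{MKKY18,BFT17}.

\begin{question}\label{q:main}
Can deep networks with bounded spectral norms and large width be agnostically learned with queries, in time polynomial in the dimension and the width, with an exponent that depends on neither the accuracy nor the depth?
\end{question}

We answer this question affirmatively for the usual smooth activations, with worst-case weights and biases. For ReLUs, we answer it affirmatively with worst-case weights and randomly perturbed biases.

\subsection{Our Results}

\paragraph{Problem Definition}
Norms and inner products of functions are taken in $L^2(\normal)$, where $\normal$ is the standard Gaussian. Throughout, $\eps\in(0,1/2)$.

\begin{definition}[Agnostic Query Learning]
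The labels are an arbitrary function $y:\R^d\to\R$ with $\|y\|\le1$, which the learner may evaluate at points of its choice. The learner outputs a circuit $h$ that has no access to $y$. It learns a class $\mathcal C$ to excess error $\eps$ if, with probability at least $9/10$,
\[
\|h-y\|^2\le\inf_{f\in\mathcal C}\|f-y\|^2+\eps\;.
\]
\end{definition}

The condition $\|y\|\le 1$ only fixes the scale. Running time counts real arithmetic operations, comparisons, and Gaussian samples, and charges $O(n^3)$ for diagonalizing a symmetric $n\times n$ matrix. All our algorithms have the same dependence on $d$, which we have not optimized. We say that a learner has \emph{overhead} $F$ if it makes at most $d^6F$ non-adaptive queries and runs in time $d^{10}F$.

\begin{definition}[Spectrally Bounded Networks]
A network of depth $\ell$ is a function
\[
f(x)=a\cdot\sigma_\ell\big(W_\ell\cdots\sigma_1(W_1x+b_1)\cdots+b_\ell\big)+b_0\;,
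\]
where each $\sigma_j$ applies a univariate activation to each coordinate. Different neurons may use different activations. The width is the size of the largest hidden layer. The network has spectral bound $\Lambda$ if
$\max(1,\|a\|_2)\prod_{j}\max(1,\|W_j\|_\op)\le\Lambda$.
\end{definition}

\subsubsection{Agnostically Learning Smooth Networks}

For $\beta\ge1$, call an activation \emph{$\beta$-analytic} if $|\sigma^{(j)}(t)|\le j!\,\beta^{j-1}$ for all $j\ge1$ and $t\in\R$. By Cauchy's estimates, this holds for some $\beta$ whenever $\sigma$ is $1$-Lipschitz and $\sigma'$ is analytic and bounded on a strip around the real line. Examples are tanh, sigmoid, softplus, sine and, after division by a constant, GELU and SiLU.

\begin{theorem}[Agnostic Query Learner for Smooth Networks]\label{thm:smooth}
Networks of depth $\ell$, spectral bound $\Lambda$, $\beta$-analytic activations, and arbitrary width can be agnostically learned to excess error $\eps$ with overhead $(2m)^{O(m)}$, where
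\[
m=\big(\beta\ell\Lambda\log(1/\eps)\big)^2\;.
\]
The hypothesis is a polynomial, given by an arithmetic circuit.
\end{theorem}

The learner needs to know neither the widths nor the activations. For constant $\ell,\beta,\Lambda$, it runs in polynomial time for all $\eps\ge2^{-\log^{0.49}d}$. For constant $\eps,\beta,\Lambda$, it runs in polynomial time up to depth $\log^{0.49}d$. Taking $y$ to be a network in the class gives a model extraction algorithm with no genericity or separation assumption on the weights.

\paragraph{Comparison with Learning from Random Examples}
Regression learns this class in time $d^{O(m)}$. The class contains a single sigmoid neuron, for which statistical query algorithms need complexity $d^{c(\eps)}$, where $c(\eps)\to\infty$ as $\eps\to0$~\cite{GGK20,DKPZ21}. Thus, at small constant accuracy, learning an entire deep network with queries is faster than learning one neuron with any such algorithm.

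\paragraph{Concrete Applications}
The depth enters our bound only through the curvature that accumulates across the layers. For suitably scaled residual networks, it disappears.

\begin{corollary}[Residual Networks]\label{cor:res}
Consider the functions $f(x)=a\cdot(G_\ell\circ\dots\circ G_1)(W_0x)+b_0$, where $G_j(z)=z+V_j\sigma_j(W_jz+b_j)$, the activations are $\beta$-analytic, $\|a\|_2\le1$, $\|W_j\|_\op\le1$ for all $j\ge0$, and $\sum_j\|V_j\|_\op\le T$. The depth and the widths are arbitrary. This class can be agnostically learned to excess error $\eps$ with overhead $(2m)^{O(m)}$, where $m=(\beta e^{2T}\log(1/\eps))^2$.
\end{corollary}

For Boolean labels we compete with the margin error, the benchmark used in~\cite{BFT17}.

\begin{corollary}[Classification]\label{cor:margin}
Let $y:\R^d\to\{\pm1\}$ and $\mu\in(0,1]$. There is a learner with overhead $(2m)^{O(m)}$, where $m=(\beta\ell\Lambda/\mu)^2\log^4(1/\eps)$, that with probability at least $9/10$ outputs $h:\R^d\to\{\pm1\}$ such that
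\[
\pr[h(x)\ne y(x)]\le\pr[y(x)f(x)<\mu]+\eps
\]
for every network $f$ as in Theorem~\ref{thm:smooth}.
\end{corollary}

\subsubsection{Agnostically Learning ReLU Networks}

Fix $s\in(0,1]$. Given a network $f$, let $f_\xi$ be obtained by adding $s\xi_i$ to the bias of each hidden neuron $i$, where the $\xi_i$ are independent standard Gaussians. The perturbation is drawn once, so $f_\xi$ is an ordinary network with the same weights and activations as $f$.

\begin{theorem}[Agnostic Query Learner for Lipschitz Activations]\label{thm:relu}
For all $\ell,S,\Lambda,s,\eps$, there is a class $\mathcal C$ that can be agnostically learned to excess error $\eps$ with overhead
\[
\Big(\frac{\ell\Lambda\log(2S)}{s\,\eps}\Big)^{O(\ell\Lambda^2/\eps^2)}
\]
and has the following property. For every network $f$ of depth $\ell$, width at most $S$, spectral bound $\Lambda$, and $1$-Lipschitz activations,
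\[
\pr_\xi[f_\xi\in\mathcal C]\ge1-\eps\qquad\text{and}\qquad\E_\xi[f_\xi]\in\mathcal C\;.
\]
\end{theorem}

The class does not depend on $f$, $\xi$, or $y$. The labels may therefore be chosen after the perturbation, and may equal $f_\xi$. By convexity, the second property also gives error at most $\inf_f\E_\xi\|f_\xi-y\|^2+\eps$ for any fixed labels. Since $(\ln u)^t\le t!\,u$ for $u\ge 1$, the running time for constant $s$ is $d^{10}S\,2^{\poly(\ell\Lambda/\eps)}$. For constant $\ell,\Lambda,\eps$, it stays a fixed polynomial when $s$ is a small inverse power of $d$.

\begin{table}[ht]
\centering\small
\caption{Running times for width $S$ and constant $\ell,\beta,\Lambda,s$.}
\smallskip
\begin{tabular}{@{}lccc@{}}
\toprule
Networks & $L_2$ regression & Influence PCA~\cite{DKKTZ23} & {\bf This work}\\
\midrule
Analytic activations & $d^{O(\log^2(1/\eps))}$ & $\poly(d)\,S^{\poly(1/\eps)}$ & $\poly(d)\,2^{\wt O(\log^2(1/\eps))}$\\
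ReLU, perturbed biases & $d^{O(1/\eps^2)}$ & $\poly(d)\,S^{\poly(1/\eps)}$ & $\poly(d,S)\,2^{\wt O(1/\eps^2)}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Limitations}
The perturbed network $f_\xi$ need not be close to $f$, and we do not resolve Question~\ref{q:main} for ReLU networks with worst-case biases. We also do not know whether Theorem~\ref{thm:smooth} holds with a polynomial dependence on $1/\eps$. A polynomial dependence on $\Lambda$ should not be expected, because constant-depth networks with $\Lambda=\poly(d)$ can encode pseudorandom functions and are then hard to learn with queries~\cite{CGKM22}. Finally, our learners are improper.

\section{Technical Overview}

A Lipschitz function is close to its Hermite expansion of degree $m=\poly(1/\eps)$. The degree-$k$ coefficients form a tensor with $d^k$ entries, which is proportional to the average $k$-th derivative. We must learn this tensor without writing it down.

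\subsection{Derivatives of Networks Are Averages of Trees}

Differentiate a smooth network $k$ times at a fixed point, in directions $v_1,\dots,v_k$. By the chain rule, each resulting term is built from these vectors by two operations. One multiplies a vector by a weight matrix or a diagonal matrix. The other takes the coordinatewise product of two vectors. So each term is computed along a binary tree with leaves $v_1,\dots,v_k$.

Normalize all the matrices to be contractions. Each subtree then computes a linear map from $(\R^d)^{\otimes j}$ to a hidden layer. The rank of this map can be as large as $d^{\Omega(j)}$ when the network is wide. Its \emph{Frobenius norm}, however, is at most $\sqrt d$: this holds at a leaf, and neither operation increases it. It follows that cutting any edge of the tree turns the term into a matrix of nuclear norm at most $\sqrt d$ (Lemma~\ref{lem:nuclear}). A bound on the nuclear norm, unlike a bound on the rank, survives averaging over the point of differentiation. It therefore applies to the Hermite coefficients.

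\subsection{Learning Trees via Hierarchical Influence PCA}

Write $x=(x_1+\dots+x_k)/\sqrt k$ with independent Gaussians $x_j$, so that tensors become multilinear functions of $x_1,\dots,x_k$. Guess the shape of the tree, for which there are fewer than $4^k$ choices. We go from the leaves to the root and keep a small space of features at each node.

At a leaf, the available features are the linear functions of $x_j$. At an internal node, they are the products of the features kept at its two children. The influence of a feature is its mean squared correlation with the labels, conditioned on the variables outside the subtree. Pairs of queries that share those variables estimate the resulting influence matrix, and we keep its eigenvectors with eigenvalue above a threshold $\theta$. At a leaf, this is the influence PCA of~\cite{DKKTZ23}.

Every influence matrix has trace at most $1$, so at most $1/\theta$ features survive at each node, however many were available. By the nuclear norm bound, the discarded features account for only $O(\sqrt{\theta d})$ of the correlation with any tree. Hence $\theta$ of order $1/d$ suffices, and the errors at different nodes add. The root yields a function that correlates with the labels almost as well as the best tree of that shape. Boosting then gives optimal error.

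\subsection{From Smooth Activations to ReLUs}

Replacing each ReLU by a smooth approximation of accuracy $\tau$ can change the output by $\tau\sqrt S$. Taking $\tau\ll1/\sqrt S$ makes the $k$-th derivatives as large as $S^{\Omega(k)}$, so this approach gains nothing.

We instead view the network as a Lipschitz function of its random biases. Resampling a small part of their randomness changes the function very little, at any width. The perturbed network is thus close to the mean output of a network with fresh noise at every neuron. When this mean is differentiated several times at one neuron, all derivatives but one can be moved onto the density of the noise. Only the first derivative of the activation remains. The resulting sums range over tuples of \emph{distinct} neurons, a constraint that does not follow the tree. We enforce it by randomly coloring the neurons, which only inserts diagonal contractions.

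\section{Related Work}

\paragraph{Comparison to Prior Work}
The closest work is~\cite{DKKTZ23}, whose use of gradient outer products goes back to~\cite{XTLZ02}. Our general theorem also recovers a bound of their form for real-valued MIMs (Remark~\ref{rem:mim}). Chen, Klivans, and Meka~\cite{CKM22} learn deep ReLU networks from noiseless Gaussian examples in time exponential in the size of the network. Daniely, Srebro, and Vardi~\cite{DSV23} learn random constant-depth networks from examples, with an exponent that grows with $1/\eps$. The kernel method of~\cite{ZLJ16} has a fixed exponent, but it assumes inputs of bounded norm and $\ell_1$-bounded weights in the upper layers. Other recent work that goes beyond MIMs treats intersections of quadratic threshold functions~\cite{DKMRT26}.

\paragraph{Learning Networks with Queries}
Networks with one hidden layer can be learned in polynomial time from exact queries for ReLUs~\cite{CKM21}, and from nearly exact queries for Lipschitz activations with separated directions~\cite{Liu25}. Robust query learning of one ReLU is studied in~\cite{DKM26}. For deep smooth networks, Fiedler et al.~\cite{FFKR23} use the fact that Hessians are sums of rank-one terms, one for each neuron, to recover weights under structural assumptions. Our structural result concerns derivatives of every order and uses only norm bounds.

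\paragraph{Origins of the Techniques}
Indexing the terms of the chain rule by trees is classical. Leaves-to-root truncation is the hierarchical SVD of numerical analysis~\cite{HK09,Gra10}, and Nouy~\cite{Nou19} gives a version based on point evaluations. Bakshi et al.~\cite[Theorem 1.5]{BBK+24}, building on~\cite{CPF+10}, show that such a sweep along a path agnostically learns matrix product states from quantum samples. Proposition~\ref{prop:pca} is an analogue for trees and classical queries, and uses the two-query estimator of~\cite{GL89,KM93}. Compressing a moment tensor one index at a time appears in~\cite{LL22,DK24}. Our boosting argument follows~\cite{KK09,Fel10}, and the random coloring is that of~\cite{AYZ95}. What we add is the structure of wide deep networks that makes these tools apply, with a cost in $d$ that does not grow with the order or the depth.

\section{Roadmap, Notation, and Preliminaries}

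\subsection{Roadmap}
Section~\ref{sec:trees} introduces tree tensors. Section~\ref{sec:learn} gives an agnostic learner for functions whose Hermite coefficients are combinations of them. Sections~\ref{sec:smooth} and~\ref{sec:relu} show that smooth networks and perturbed Lipschitz networks have this form.

\subsection{Notation and Preliminaries}

\paragraph{Basic Notation}
We write $\log$ for the logarithm to base $2$. A contraction is a linear map of operator norm at most $1$. Tensor spaces carry the Frobenius norm $\|\cdot\|_F$. We identify an order-$k$ tensor $A$ with the multilinear function $A[x_1,\dots,x_k]$. For independent standard Gaussians $x_j$, this identification preserves inner products. We identify a symmetric tensor $T$ with the form $T[v]=T[v,\dots,v]$, and write $\mathrm{Sym}\,A$ for the average of $A$ over all permutations of its arguments. The coordinatewise product is $u\odot v$. For a smooth map $G$, its $k$-th Taylor coefficient at $z$ is $D^kG(z)=\nabla^kG(z)/k!$.

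\paragraph{Gaussian Space}
For $f\in L^2(\normal)$, let $f_k$ be the degree-$k$ part of its Hermite expansion and let $f_{>m}=\sum_{k>m}f_k$. The Hermite tensor $\wh f_k$ is the $k$-th Taylor coefficient at $0$ of $v\mapsto\E[f(x+v)]$. We write $\He_j$ for the monic Hermite polynomials.

\begin{fact}[see, e.g., \cite{Bog98,OD14}]\label{fact:gauss}
Let $f,g\in L^2(\normal)$.
\begin{enumerate}[label=(\alph*)]
\item $\ip{f}{g}=\sum_{k\ge0}k!\,\ip{\wh f_k}{\wh g_k}$.
\item If $f$ is smooth and its derivatives of each positive order are bounded, then $\wh f_k=\E[D^kf(x)]$ and
$\E\|\nabla^kf(x)\|_F^2=\sum_jj(j-1)\cdots(j-k+1)\|f_j\|^2$. For $k=1$, it suffices that $f$ be Lipschitz.
\item A polynomial $p$ of degree at most $m$ satisfies $\|p\|_{L^4}\le3^{m/2}\|p\|$.
\end{enumerate}
\end{fact}

\section{Tree Tensors}\label{sec:trees}

Let $H:\R^N\otimes\R^N\to\R^N$ be the linear map with $H(u\otimes v)=u\odot v$. It extracts the diagonal of a matrix, so it is a contraction.

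\begin{definition}[Tree Maps and the Tree Norm]
A tree map of order $k$ on $\R^d$ is a linear map from $(\R^d)^{\otimes k}$ to some $\R^N$, obtained by the following rules.
\begin{enumerate}
\item Every contraction with domain $\R^d$ is a tree map of order $1$.
\item If $A',A''$ are tree maps of orders $k',k''$ with the same codomain and $C$ is a contraction, then $CH(A'\otimes A'')$ is a tree map of order $k'+k''$.
\end{enumerate}
The shape of a tree map is the ordered binary tree with $k$ leaves that records its construction. A tree tensor is a tree map with codomain $\R$. The tree norm $\|\cdot\|_\tree$ is the norm on symmetric order-$k$ tensors whose unit ball is the closed convex hull of $\{\mathrm{Sym}\,A: A\text{ is a tree tensor of order }k\}$.
\end{definition}

The intermediate dimensions are unrestricted. Tree maps are contractions, by induction, so $\|T\|_F\le\|T\|_\tree$. Tree tensors are closed under negation and include all tensor products of unit vectors, so $\|\cdot\|_\tree$ is indeed a norm. Following a tree map by a contraction gives a tree map, and $v_1\otimes\dots\otimes v_j\mapsto v_1\odot\dots\odot v_j$ is a tree map. For a node $\nu$ of a shape, let $I_\nu\subseteq[k]$ be the set of leaves below it.

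\begin{lemma}[Nuclear Norm across an Edge]\label{lem:nuclear}
Let $A$ be a tree tensor on $\R^d$ and let $\nu$ be a node of its shape. Then $A=\sum_i\alpha_i\otimes\omega_i$, where the $\alpha_i$ are multilinear in the variables indexed by $I_\nu$, the $\omega_i$ are multilinear in the other variables, and
$\sum_i\|\alpha_i\|\,\|\omega_i\|\le\sqrt d$.
\end{lemma}

\begin{proof}
We first show that every tree map has Frobenius norm at most $\sqrt d$. A contraction with domain $\R^d$ has this property. In the inductive step, the $i$-th row of $H(A'\otimes A'')$ is $A'_i\otimes A''_i$, where $A'_i$ and $A''_i$ are the $i$-th rows of $A'$ and $A''$. Rows of a contraction have norm at most $1$, so
\[
\|CH(A'\otimes A'')\|_F^2\le\sum_i\|A'_i\|^2\|A''_i\|^2\le\|A'\|_F^2\le d\;.
\]

Now let $A_\nu$ be the tree map constructed at $\nu$. Then $A=M(\mathrm{Id}\otimes A_\nu\otimes\mathrm{Id})$, where $M$ is obtained from the construction of $A$ by replacing $A_\nu$ with the identity on its codomain. The map $M$ is built from contractions by compositions and tensor products, and its codomain is $\R$. Hence $\|M\|_F\le1$. Let $\alpha_i$ be the $i$-th row of $A_\nu$ and let $\omega_i$ be the corresponding slice of $M$. By Cauchy--Schwarz, $\sum_i\|\alpha_i\|\|\omega_i\|\le\|A_\nu\|_F\|M\|_F\le\sqrt d$.
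\end{proof}

\begin{lemma}[Substitution]\label{lem:subst}
Let $T$ be a symmetric tensor of order $q$ on $\R^{N'}$. For $p\in[q]$, let $A_p$ be a tree map of order $k_p$ on $\R^N$ with codomain $\R^{N'}$. Then the form
$v\mapsto T[A_1v^{\otimes k_1},\dots,A_qv^{\otimes k_q}]$
has tree norm at most $\|T\|_\tree$.
\end{lemma}

\begin{proof}
By linearity and continuity, it suffices to treat $T=\mathrm{Sym}\,A$ for a tree tensor $A$. The form is then the average, over permutations $\pi$, of the forms of $A(A_{\pi(1)}\otimes\dots\otimes A_{\pi(q)})$. Each of these is a tree tensor: it is obtained by replacing the contraction $C$ at the $p$-th leaf of $A$ with the tree map $CA_{\pi(p)}$.
\end{proof}

\section{Agnostically Learning Functions of Small Tree Norm}\label{sec:learn}

\begin{definition}[Tree-Approximable Functions]
The class $\TT(m,K,\eta)$ consists of all $f\in L^2(\normal)$ for which there is a polynomial $g$ of degree at most $m$ with $\|f-g\|\le\eta$ and $\|\wh g_k\|_\tree\le K$ for $1\le k\le m$.
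\end{definition}

The following theorem is the only algorithmic result that we need.

\begin{theorem}[Learner for Tree-Approximable Functions]\label{thm:general}
Let $m\ge1$ be an integer, let $K\ge1$, and let $\TT=\TT(m,K,\eps/4)$.
\begin{enumerate}[label=(\alph*)]
\item The class $\TT$ can be agnostically learned to excess error $\eps$ with overhead $(Km^m/\eps)^{O(1)}$. The hypothesis is a polynomial of degree at most $m$.
\item For $y:\R^d\to\{\pm1\}$, a learner with the same overhead outputs, with probability at least $9/10$, a function $h:\R^d\to\{\pm1\}$ such that $\ip{y}{h}\ge\ip{y}{f}-\eps/2$ for all $f\in\TT$ with values in $[-1,1]$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:mim}
{\em Suppose that $f$ depends on a subspace of dimension $n$ and $\E\|\nabla f\|_2^2\le L$. By Fact~\ref{fact:gauss}, $\|f_{>m}\|\le\sqrt{L/m}$ and $\|\wh f_k\|_F\le\sqrt L$ for $k\ge1$. Expanding in an orthonormal basis of the subspace gives $\|\wh f_k\|_\tree\le n^{k/2}\sqrt L$. So Theorem~\ref{thm:general} learns the bounded variation MIMs of~\cite{DKKTZ23} in time $\poly(d)\,O(n)^{\poly(L/\eps)}$.}
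\end{remark}

For $r\in L^2(\normal)$ and a given order $k$, define the \emph{lift}
$\wt r(x_1,\dots,x_k)=r\big((x_1+\dots+x_k)/\sqrt k\big)$,
which has the same norm as $r$. Let $\Corr_k(r)=\sup_A|\ip{\wt r}{A}|$, where $A$ ranges over tree tensors of order $k$ on $\R^d$.

\begin{lemma}[From Trees to Polynomials]\label{lem:lift}
Every polynomial $g$ of degree at most $m$ satisfies
\[
|\ip{r}{g}|\le|\E r|\,|\E g|+\sum_{k=1}^mk^{k/2}\,\|\wh g_k\|_\tree\,\Corr_k(r)\;.
\]
\end{lemma}

\begin{proof}
Differentiating the Gaussian density in its mean gives
\[
\E\Big[\wt r\,\prod_{j}(v_j\cdot x_j)\Big]
=\partial_{t_1}\cdots\partial_{t_k}\E\Big[r\Big(x+\tfrac1{\sqrt k}\sum_jt_jv_j\Big)\Big]\Big|_{t=0}
=k^{-k/2}\,k!\;\wh r_k[v_1,\dots,v_k]\;.
\]
Since $\wh r_k$ is symmetric, it follows that $k!\,\ip{\wh r_k}{\mathrm{Sym}\,A}=k^{k/2}\ip{\wt r}{A}$ for every tensor $A$. The claim follows from Fact~\ref{fact:gauss}(a) and the definition of the tree norm.
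\end{proof}

\subsection{Hierarchical Influence PCA}

Fix a shape $\tau$ with $k$ leaves. At a node $\nu$, write $w$ for the variables $(x_j)_{j\in I_\nu}$ and $z$ for the others. Given a vector $\phi(w)$ of orthonormal functions, define its influence matrix by
\begin{equation}\label{eq:Q}
Q_\nu=\E_z\big[c(z)c(z)^\top\big]=\E_{w,w',z}\big[\wt r(w,z)\,\wt r(w',z)\,\phi(w)\phi(w')^\top\big]\;,
\quad\text{where } c(z)=\E_w[\wt r(w,z)\phi(w)]\;.
\end{equation}
Here $w,w',z$ are independent standard Gaussians.

\begin{center}
\fbox{\parbox{6in}{
{\bf Algorithm 1: Hierarchical Influence PCA}\\[2pt]
{\bf Input:} A shape $\tau$ with $k$ leaves, parameters $\theta,\delta,B$, and query access to $r$.\\
{\bf Output:} A multilinear function $\psi(x_1,\dots,x_k)$.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item For each node $\nu$ of $\tau$, taking children before parents:
\begin{enumerate}[itemsep=1pt]
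\item If $\nu$ is the $j$-th leaf, let $\phi$ list the coordinates of $x_j$. If $\nu$ has children $\nu',\nu''$, let $\phi$ list the products of a basis function of $V_{\nu'}$ and a basis function of $V_{\nu''}$. Let $U_\nu$ be the span of $\phi$.
\item Estimate $Q_\nu$ by averaging $n=\lceil2kB^4/(\theta^6\delta)\rceil$ fresh samples in~\eqref{eq:Q}. Symmetrize the estimate to obtain $\wh Q_\nu$.
\item Take orthonormal eigenvectors $e$ of $\wh Q_\nu$. The functions $e\cdot\phi$ with eigenvalue at least $2\theta$ form the basis of $V_\nu$. Abort if there are more than $1/\theta$ of them.
\end{enumerate}
\item Return a basis function of $V_{\mathrm{root}}$, or $0$ if this space is trivial.
\end{enumerate}}}
\end{center}

\begin{proposition}[Correlating with the Best Tree]\label{prop:pca}
Suppose that $\|r\|\le1$, $|r|\le B$, and $\theta\le1/d$. With probability at least $1-\delta$, Algorithm~1 returns $\psi$ such that $\|\psi\|\le1$ and, for every tree tensor $A$ of shape $\tau$,
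\[
|\ip{\wt r}{\psi}|\ge|\ip{\wt r}{A}|-2k\sqrt{3\theta d}\;.
\]
It makes $O(kn)$ queries and takes time $O(k^2n\theta^{-4}+k\theta^{-6})$. The output is an arithmetic circuit of size $O(k\theta^{-3})$.
\end{proposition}

\begin{proof}
The children of a node involve disjoint sets of variables, so each $\phi$ is orthonormal, and $U_\nu=V_{\nu'}\otimes V_{\nu''}$ at internal nodes. Each $\phi$ has at most $\theta^{-2}$ entries. The basis of $V_\nu$ is computed from the bases at the children with $O(\theta^{-3})$ operations. This gives the complexity bounds.

Each entry of the random matrix in~\eqref{eq:Q} has second moment at most $B^4$. Hence, conditionally on the earlier nodes, $\E\|\wh Q_\nu-Q_\nu\|_F^2\le B^4\theta^{-4}/n$. There are $2k-1$ nodes. By Markov's inequality, with probability at least $1-\delta$ we have $\|\wh Q_\nu-Q_\nu\|_\op\le\theta$ at every node that is processed. Assume this from now on.

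By Bessel's inequality, $\mathrm{tr}\,Q_\nu\le\|\wt r\|^2\le1$. By Weyl's inequality, $Q_\nu$ has at least $\dim V_\nu$ eigenvalues of size at least $\theta$. So $\dim V_\nu\le1/\theta$ and the algorithm does not abort. At the root there are no variables $z$, so $Q_\nu$ has rank at most one and $V_{\mathrm{root}}$ is spanned by $\psi$.

Suppose that $\alpha=e\cdot\phi\in U_\nu$ is orthogonal to $V_\nu$. Then $e^\top Q_\nu e\le3\theta\|e\|_2^2$. For every function $\omega(z)$, Cauchy--Schwarz gives
\begin{equation}\label{eq:discard}
|\ip{\wt r}{\alpha\otimes\omega}|=\Big|\E_z\big[\omega(z)\,e\cdot c(z)\big]\Big|\le\sqrt{3\theta}\,\|\alpha\|\,\|\omega\|\;.
\end{equation}

Let $E_0$ be the tensor product of the spaces $U_\nu$ over the leaves. This is the space of all multilinear functions, so it contains $A$. When the $t$-th node $\nu$ is processed, the current space has the form $E_{t-1}=U_\nu\otimes Z$, where $Z$ is a space of functions of the variables outside $I_\nu$. Set $E_t=V_\nu\otimes Z$. The last space is $E_{2k-1}=V_{\mathrm{root}}$.

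Let $\Pi_t$ be the orthogonal projection onto $E_t$. The operator $\Pi_{t-1}-\Pi_t$ maps $\alpha\otimes\omega$ to $\alpha'\otimes\omega'$, where $\alpha'$ is the projection of $\alpha$ onto $U_\nu\cap V_\nu^\perp$ and $\omega'$ is the projection of $\omega$ onto $Z$. Apply this to each term in the decomposition of $A$ at $\nu$ given by Lemma~\ref{lem:nuclear}. By~\eqref{eq:discard},
\[
|\ip{\wt r}{(\Pi_{t-1}-\Pi_t)A}|\le\sqrt{3\theta}\sum_i\|\alpha_i\|\,\|\omega_i\|\le\sqrt{3\theta d}\;.
\]
Summing over $t$ yields $|\ip{\wt r}{A}-\ip{A}{\psi}\ip{\wt r}{\psi}|\le2k\sqrt{3\theta d}$. Since $|\ip{A}{\psi}|\le1$, the proposition follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

We first convert $\psi$ into a function of $x$. Let $\zeta_1,\dots,\zeta_k$ be independent standard Gaussians in $\R^d$, with average $\bar\zeta$, and put
\begin{equation}\label{eq:unlift}
p_\zeta(x)=\psi\big(x/\sqrt k+\zeta_1-\bar\zeta,\ \dots,\ x/\sqrt k+\zeta_k-\bar\zeta\big)\;,\qquad p^*=\E_\zeta[p_\zeta]\;.
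\end{equation}
Each $p_\zeta$ is a polynomial of degree at most $k$. When $x\sim\normal$, the $k$ arguments of $\psi$ are independent standard Gaussians with sum $\sqrt k\,x$. Therefore $\ip{r}{p^*}=\ip{\wt r}{\psi}$ for every $r$, and $\|p^*\|^2\le\E_\zeta\|p_\zeta\|^2\le1$. In particular, an average $p$ of $n'$ independent copies of $p_\zeta$ satisfies $\E\|p-p^*\|^2\le1/n'$.

Next we deal with unbounded labels. Suppose that $\|r\|\le1$, and let $r_B$ be $r$ clipped to $[-B,B]$. Then $\E|r-r_B|^{4/3}\le B^{-2/3}$. By H\"older's inequality and Fact~\ref{fact:gauss}(c),
\begin{equation}\label{eq:clip}
|\ip{r-r_B}{p}|\le3^{m/2}B^{-1/2}\|p\|\qquad\text{for every polynomial $p$ of degree at most $m$}\;.
\end{equation}
This holds in any dimension, so it also applies to lifts.

\begin{center}
\fbox{\parbox{6in}{
{\bf Algorithm 2: Agnostic Learner}\\[2pt]
{\bf Input:} $m,K,\eps$, and query access to $y$.\\
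{\bf Output:} A polynomial $h$ of degree at most $m$.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item Set $\gamma=\eps/(250Km^{m+1})$, $\theta=\gamma^2/(12m^2d)$, $B=3^m/\gamma^2$, $\delta=\gamma^2/(10\cdot4^{m+1})$, and $h=0$.
\item Repeat at most $1/\gamma^2$ times, with $r=y-h$:
\begin{enumerate}[itemsep=1pt]
\item Start a list of candidates with the functions $1$ and $h$.
\item For each shape with at most $m$ leaves, run Algorithm~1 on $r_B$. Add to the list an average of $\lceil1/(\gamma^2\delta)\rceil$ independent copies of $p_\zeta$ from~\eqref{eq:unlift}.
\item For each candidate $p$, let $e(p)$ be the average of $r_B\,p$ over $\lceil4B^2/(\gamma^2\delta)\rceil$ fresh Gaussian points.
\item If some $|e(p)|\ge7\gamma$, set $h\gets h+\gamma\,\sign(e(p))\,p$ for one such $p$. Otherwise return $h$.
\end{enumerate}
\end{enumerate}}}
\end{center}

\paragraph{Progress in Each Round}
We maintain the invariant $\|r\|\le1$, which implies $\|h\|\le2$. Call a round \emph{successful} if every call to Algorithm~1 meets its guarantee, every average in step (b) is within $\gamma$ of its $p^*$ in norm, and every $e(p)$ is within $\gamma$ of $\ip{r_B}{p}$. The first two conditions ensure that all candidates have norm at most $2$. By Proposition~\ref{prop:pca} and Chebyshev's inequality, each of these events fails with probability at most $\delta$, given that the earlier ones hold. There are at most $4^m$ shapes, and so at most $4^{m+1}$ events in a round. Hence all rounds are successful with probability at least $9/10$.

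In a successful round, \eqref{eq:clip} gives $|e(p)-\ip{r}{p}|\le3\gamma$ for every candidate. If $h$ is updated, then $\sign(e(p))\ip{r}{p}\ge4\gamma$, and $\|r\|^2$ decreases by at least $8\gamma^2-\gamma^2\|p\|^2\ge4\gamma^2$. This preserves the invariant and shows that the algorithm returns within the allowed number of rounds.

\paragraph{The Final Residual}
When the algorithm returns, $|\E r|\le10\gamma$ and $|\ip{r}{h}|\le10\gamma$. Each candidate from step (b) has $|\ip{r_B}{p}|\le8\gamma$, so the corresponding $\psi$ has $|\ip{\wt{r_B}}{\psi}|=|\ip{r_B}{p^*}|\le9\gamma$. Since $2m\sqrt{3\theta d}=\gamma$, Proposition~\ref{prop:pca} gives $\Corr_k(r_B)\le10\gamma$. By~\eqref{eq:clip}, $\Corr_k(r)\le11\gamma$ for all $k\le m$.

Let $f\in\TT$ satisfy $\|f\|\le2$, and let $g$ be its approximating polynomial. Then $|\E g|\le3$, and Lemma~\ref{lem:lift} gives
\begin{equation}\label{eq:final}
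|\ip{r}{f}|+10\gamma\le\eps/4+30\gamma+11\gamma Km^{m+1}+10\gamma\le\eps/2\;.
\end{equation}
Therefore
\[
\|y-h\|^2-\|y-f\|^2=2\ip{r}{f-h}-\|f-h\|^2\le\eps\;.
\]
If instead $\|f\|>2$, then $\|y-f\|>1\ge\|y-h\|$. This proves the guarantee in part (a).

\paragraph{Complexity}
Let $F$ stand for any quantity of the form $(Km^m/\eps)^{O(1)}$. There are $F$ calls to Algorithm~1, each with $1/\theta=dF$ and $n=d^6F$. Throughout, $h$ is a linear combination of $F$ circuits of size $d^3F$, and a query to $r_B$ costs one query to $y$ and one evaluation of $h$. In total we use $d^6F$ queries and time $d^{10}F$. The distribution of the query points does not depend on the answers, so all of them can be drawn in advance.

\paragraph{Boolean Labels}
For part (b), replace the candidate $h$ by $\sign(h)$, with $\sign(0)=1$. Clip $h$ to $[-1,1]$ after each update, and output $\sign(h)$. Clipping does not increase $|y-h|$ at any point. Also $r_B=r$, because $|r|\le2$, so~\eqref{eq:clip} is not needed. The analysis above gives~\eqref{eq:final} and $|\ip{r}{\sign(h)}|\le10\gamma$. For $f\in\TT$ with values in $[-1,1]$, we conclude that
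\[
\ip{y}{\sign(h)}\ge\E|h|-10\gamma\ge\ip{h}{f}-10\gamma\ge\ip{y}{f}-\eps/2\;.
\]
This proves Theorem~\ref{thm:general}.\qed

\section{Agnostically Learning Smooth Networks}\label{sec:smooth}

\subsection{Bounding the Tree Norm of Derivatives}

We track all derivatives at once, using power series with nonnegative coefficients and no constant term.

\begin{definition}[Majorants]
A series $\Phi(t)=\sum_{k\ge1}\Phi_kt^k$ majorizes a smooth function $u:\R^N\to\R$ if $\|D^ku(z)\|_\tree\le\Phi_k$ for all $z$ and all $k\ge1$. A series $\Gamma$ majorizes a smooth layer $G:\R^N\to\R^{N'}$ if, for all $z$ and all $j\ge1$, there is a tree map $A$ of order $j$ such that $D^jG(z)[v]=\Gamma_j\,Av^{\otimes j}$ for all $v$.
\end{definition}

\begin{lemma}[Composition]\label{lem:compose}
If $\Phi$ majorizes $u$ and $\Gamma$ majorizes the layer $G$, then $\Phi\circ\Gamma$ majorizes $u\circ G$.
\end{lemma}

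\begin{proof}
Composing the two Taylor expansions gives
\[
D^k(u\circ G)(z)[v]=\sum_{q=1}^k\ \sum_{\substack{k_1+\dots+k_q=k\\ k_p\ge1}}D^qu(G(z))\big[D^{k_1}G(z)[v],\dots,D^{k_q}G(z)[v]\big]\;.
\]
By Lemma~\ref{lem:subst}, each term has tree norm at most $\Phi_q\Gamma_{k_1}\cdots\Gamma_{k_q}$. The sum of these numbers is the coefficient of $t^k$ in $\Phi(\Gamma(t))$.
\end{proof}

\begin{proposition}[Derivatives of Deep Networks]\label{prop:deriv}
Let $f$ be a network as in Theorem~\ref{thm:smooth}. Then $\|D^kf(x)\|_\tree\le(\beta\ell\Lambda)^k$ for all $x$ and all $k\ge1$.
\end{proposition}

\begin{proof}
An affine layer with $\|W\|_\op\le w$ is majorized by $wt$. For an activation layer, $D^j\sigma(z)[v]=C_jv^{\odot j}$, where $C_j$ is diagonal and its entries have absolute value at most $\beta^{j-1}$. So an activation layer is majorized by $t/(1-\beta t)$.

We apply Lemma~\ref{lem:compose} from the output to the input. The majorant keeps the form $Lt/(1-\kappa t)$. For the output function $z\mapsto a\cdot z+b_0$, we have $(L,\kappa)=(\|a\|_2,0)$. An activation layer changes $(L,\kappa)$ to $(L,\kappa+\beta)$. An affine layer changes it to $(Lw,\kappa w)$, where we take $w=\max(1,\|W_j\|_\op)$. At the input, $L\le\Lambda$ and $\kappa\le\beta\ell\Lambda$. The $k$-th coefficient is then $L\kappa^{k-1}\le(\beta\ell\Lambda)^k$.
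\end{proof}

\begin{lemma}[From Derivatives to Approximation]\label{lem:approx}
Let $\kappa\ge1$, and suppose that $f$ is smooth and $\|D^kf(x)\|_\tree\le\kappa^k$ for all $x$ and all $k\ge1$. Then $f\in\TT(m,m^m,\eps/4)$ for some $m=O(\kappa^2\log^2(1/\eps))$ that depends only on $\kappa,\eps$ and satisfies $1/\eps\le2^m$.
\end{lemma}

\begin{proof}
Let $n=\lceil\log(4/\eps)\rceil$ and $m=\lceil8n^2\kappa^2\rceil$, and let $g=f-f_{>m}$. For $1\le k\le m$, we have $\wh g_k=\E[D^kf(x)]$, so $\|\wh g_k\|_\tree\le\kappa^k\le m^m$ by convexity. For $j>m$, we have $j(j-1)\cdots(j-n+1)\ge(m/2)^n$. The tree norm dominates the Frobenius norm, so Fact~\ref{fact:gauss}(b) gives
\[
\|f_{>m}\|\le\frac{n!\,\kappa^n}{(m/2)^{n/2}}\le\Big(n\kappa\sqrt{2/m}\Big)^n\le2^{-n}\le\eps/4\;.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth} and Its Corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
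By Proposition~\ref{prop:deriv}, every network in the class satisfies the hypothesis of Lemma~\ref{lem:approx} with $\kappa=\beta\ell\Lambda$. Apply Theorem~\ref{thm:general}(a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:res}]
Let $\lambda_j=\|V_j\|_\op$. The Jacobian of $G_j$ has operator norm at most $1+\lambda_j$. For $i\ge2$, we have $D^iG_j(z)[v]=V_jC(W_jv)^{\odot i}$ with $C$ diagonal and $\|C\|_\op\le\beta^{i-1}$. So $G_j$ is majorized by
\[
\Gamma^{(j)}(t)=t+\frac{\lambda_jt}{1-\beta t}\;,
\]
and $f$ is majorized by $\Phi=\Gamma^{(\ell)}\circ\dots\circ\Gamma^{(1)}$. For $0\le t\le1/(2\beta)$, we have $\Gamma^{(j)}(t)\le e^{2\lambda_j}t$. Let $\kappa=2\beta e^{2T}$. Starting from $t=1/\kappa$, all the iterates stay at most $1/(2\beta)$. Thus $\Phi(1/\kappa)\le1$, and $\Phi_k\le\kappa^k$ because the coefficients are nonnegative. Apply Lemma~\ref{lem:approx} and Theorem~\ref{thm:general}(a).
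\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:margin}]
Let $\lambda=\ln(2/\eps)/\mu\ge1$ and $\varphi=\tanh(\lambda f)$. Then $\varphi$ is a network of depth $\ell+1$ and spectral bound $\lambda\Lambda$, with $O(\beta)$-analytic activations and values in $[-1,1]$. Wherever $yf\ge\mu$, we have $y\varphi\ge1-\eps$. Hence $\ip{y}{\varphi}\ge1-\eps-2\pr[yf<\mu]$. By Proposition~\ref{prop:deriv} and Lemma~\ref{lem:approx}, Theorem~\ref{thm:general}(b) applies to all such $\varphi$ with the stated overhead. Its output satisfies
\[
\pr[h\ne y]=\frac{1-\ip{y}{h}}2\le\pr[yf<\mu]+\frac{3\eps}4\;.\qedhere
\]
\end{proof}

\section{Agnostically Learning ReLU Networks}\label{sec:relu}

\subsection{Derivatives through a Noisy Layer}

Call a function \emph{regular} if it is smooth and its derivatives of each positive order are bounded. For regular $u$, let
$c_m(u)=\max_{1\le k\le m}\sup_z\|D^ku(z)\|_\tree$.
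The next lemma takes the place of Lemma~\ref{lem:compose} for activation layers.

\begin{lemma}[One Noisy Layer]\label{lem:noisy}
Let $u:\R^N\to\R$ be regular, let $\sigma$ apply a $1$-Lipschitz function $\sigma_i$ to the $i$-th coordinate, and let $s\in(0,1]$. Then $\bar u(z)=\E_{\zeta\sim\normal}[u(\sigma(z+s\zeta))]$ is regular and, for an absolute constant $C$,
\[
c_m(\bar u)\le\big(Cm^2\log(2N)/s\big)^m\,c_m(u)\;.
\]
\end{lemma}

\begin{proof}
The function $\bar u$ is a Gaussian convolution of a Lipschitz function, so it is regular.

For a nonempty set $I$ of coordinates, let $\partial_I$ differentiate once in each of them. The weak derivative $\partial_I(u\circ\sigma)$ equals $(\partial_Iu)(\sigma(z))\prod_{i\in I}\sigma_i'(z_i)$. This follows by induction on $|I|$, since the expression is Lipschitz in each coordinate outside $I$. Now let $\alpha$ be a multi-index of total degree $k\in[m]$ whose support $I$ has size $q$. Apply $\partial_I$ to $u\circ\sigma$, and apply the remaining $k-q$ derivatives to the Gaussian density. With $z'=z+s\zeta$, this gives
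\begin{equation}\label{eq:ibp}
\partial^\alpha\bar u(z)=s^{-(k-q)}\E_\zeta\Big[(\partial_Iu)(\sigma(z'))\prod_{i\in I}\sigma_i'(z_i')\,\He_{\alpha_i-1}(\zeta_i)\Big]\;.
\end{equation}

Define the weights $w_{j,i}=\sigma_i'(z_i')\He_{j-1}(\zeta_i)/(j!\,s^{j-1})$. We have $D^k\bar u(z)[v]=\sum_{|\alpha|=k}\partial^\alpha\bar u(z)\,v^\alpha/\alpha!$. A multi-index with support size $q$ can be listed in exactly $q!$ ways as distinct coordinates $i_1,\dots,i_q$ with positive multiplicities $k_1,\dots,k_q$. Since $D^qu=\nabla^qu/q!$, equation~\eqref{eq:ibp} gives
\begin{equation}\label{eq:distinct}
D^k\bar u(z)[v]=\sum_{q=1}^k\ \sum_{\substack{k_1+\dots+k_q=k\\ k_p\ge1}}\E_\zeta\Big[\sum_{i_1,\dots,i_q\text{ distinct}}D^qu(\sigma(z'))_{i_1\dots i_q}\prod_{p=1}^qw_{k_p,i_p}v_{i_p}^{k_p}\Big]\;.
\end{equation}

Let $\chi:[N]\to[q]$ be a uniformly random coloring. The event that $\chi(i_p)=p$ for all $p$ has probability $q^{-q}$ if the $i_p$ are distinct, and probability $0$ otherwise. Let $C_p$ be the diagonal matrix whose $i$-th entry is $w_{k_p,i}$ if $\chi(i)=p$, and $0$ otherwise. The sum inside the expectation in~\eqref{eq:distinct} then equals
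\[
q^q\,\E_\chi\Big[D^qu(\sigma(z'))\big[C_1v^{\odot k_1},\dots,C_qv^{\odot k_q}\big]\Big]\;.
\]
By Lemma~\ref{lem:subst}, its tree norm is at most $q^qc_m(u)\prod_p\max_i|w_{k_p,i}|$.

It remains to bound the weights. For a standard normal $G$, we have $\He_j(t)=\E[(t+\sqrt{-1}\,G)^j]$, and so $|\He_j(t)|\le(|t|+\sqrt j)^j$. Thus $|w_{j,i}|\le R^{j-1}$ for $j\le m$, where $R=(\|\zeta\|_\infty+\sqrt m)/s\ge1$. The two outer sums in~\eqref{eq:distinct} have $2^{k-1}$ terms, so
\[
\|D^k\bar u(z)\|_\tree\le(2m)^m\,\E[R^m]\;c_m(u)\;.
\]
Finally, $\|\zeta\|_\infty$ is a $1$-Lipschitz function of $\zeta$ with mean $O(\sqrt{\log(2N)})$. Gaussian concentration gives $(\E R^m)^{1/m}=O(\sqrt{m+\log(2N)}/s)$, which proves the lemma.
\end{proof}

\begin{proposition}[The Mean of a Noisy Network]\label{prop:mean}
Let $f$ be a network as in Theorem~\ref{thm:relu}, and let $\bar f$ be its mean output when independent Gaussian noise of standard deviation $s'\in(0,1]$ is added to each hidden bias. Then, for every integer $m\ge1$,
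\[
\bar f\in\TT\Big(m,\ \Lambda^m\big(Cm^2\log(2S)/s'\big)^{\ell m},\ \Lambda/\sqrt m\Big)\;.
\]
\end{proposition}

\begin{proof}
Let $u_\ell(z)=a\cdot z+b_0$ and $u_{j-1}(z)=\E_\zeta[u_j(\sigma_j(W_jz+b_j+s'\zeta))]$. The noise is independent across layers, so $\bar f=u_0$. We have $c_m(u_\ell)=\|a\|_2$. By Lemmas~\ref{lem:noisy} and~\ref{lem:subst}, each $u_{j-1}$ is regular and
\[
c_m(u_{j-1})\le\max(1,\|W_j\|_\op)^m\,\big(Cm^2\log(2S)/s'\big)^m\,c_m(u_j)\;.
\]
Multiplying these inequalities bounds $c_m(\bar f)$. By Fact~\ref{fact:gauss}(b) and convexity, the same bound holds for the tree norms of the Hermite tensors of $\bar f$ of orders $1,\dots,m$. Moreover, $\bar f$ is an average of $\Lambda$-Lipschitz functions, so Fact~\ref{fact:gauss}(b) gives $\|\bar f_{>m}\|\le\Lambda/\sqrt m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:relu}}

Set
\[
m=\lceil64\Lambda^2/\eps^2\rceil\;,\qquad
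\rho=\frac{\eps^{3/2}}{8\Lambda\sqrt\ell}\;,\qquad
K=\Lambda^m\Big(\frac{Cm^2\log(2S)}{s\rho}\Big)^{\ell m}\;,
\]
and let $\mathcal C=\TT(m,K,\eps/4)$. Theorem~\ref{thm:general}(a) learns $\mathcal C$ with the stated overhead. Proposition~\ref{prop:mean} with $s'=s$ shows that $\E_\xi[f_\xi]\in\mathcal C$.

To treat a single draw of $\xi$, let $\xi'$ be an independent copy of $\xi$, let $c=\sqrt{1-\rho^2}$, and define
\[
g_\xi(x)=\E_{\xi'}\big[f_{c\xi+\rho\xi'}(x)\big]\;.
\]
For every fixed $\xi$, this is the mean output of the network $f_{c\xi}$ under noise of standard deviation $s\rho$. By Proposition~\ref{prop:mean}, $g_\xi\in\TT(m,K,\eps/8)$.

It remains to compare $f_\xi$ with $g_\xi$. Fix $x$. The function $\xi\mapsto f_\xi(x)$ is $s\Lambda$-Lipschitz in the block of $\xi$ that belongs to any one layer. Hence it is $\Lambda\sqrt\ell$-Lipschitz in $\xi$. Passing to $g_\xi(x)$ multiplies its degree-$j$ Hermite part in $\xi$ by $c^j$, and
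\[
(1-c^j)^2\le1-c^j\le j(1-c)\le j\rho^2\;.
\]
Fact~\ref{fact:gauss}(b) therefore gives $\E_\xi[(f_\xi(x)-g_\xi(x))^2]\le\rho^2\Lambda^2\ell=\eps^3/64$. Averaging over $x$ and applying Markov's inequality, we get $\|f_\xi-g_\xi\|\le\eps/8$ with probability at least $1-\eps$. In that event $f_\xi\in\mathcal C$, which proves Theorem~\ref{thm:relu}.\qed

\end{document}
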